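# The Price of N: Minimax Rates for Offline Expected-Max Q-Learning Without Coverage or Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected-Max Q-Learning (EMaQ) backs up the best of $N$ actions drawn from the behavior policy, and so interpolates between policy evaluation and Q-learning. We ask how much logged data is needed to learn its fixed point, and answer up to absolute constants. We assume that a known class of $2^m$ functions contains the fixed point, with no coverage condition and no Bellman completeness. For a discount $\gamma>1/2$ and $N\ge2$, let $q>1$ solve $(\gamma N)^q=1+q(N-1)$. The minimax error from $n$ transitions is of order
$$\frac1{1-\gamma}\Big(\frac mn\Big)^{\min\{1/2,\ 1-1/q\}},$$
times an explicit factor that is bounded unless $q$ is close to $2$. The usual $n^{-1/2}$ rate therefore holds exactly when $\gamma^2N^2<2N-1$. Least-squares fitted EMaQ loses its convergence guarantee at the same threshold. For long horizons the exponent is approximately $(1-\gamma)/(\log N-1+1/N)$. The optimal rate is attained by a one-pass algorithm that keeps the EMaQ target, changes how the ensemble of Q functions is combined, and tolerates an estimated behavior policy.

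## 1 Introduction

Offline reinforcement learning (RL) seeks good policies from a fixed log of interactions. Its main obstacle is that an improved policy visits states and actions about which the log says little. Many methods respond by keeping the learned policy near the behavior policy $\mu$ (Fujimoto et al., 2019). EMaQ (Ghasemipour et al., 2021) is among the simplest: it draws $N$ actions from $\mu$ and keeps the one with the highest Q-value.

The existing theory of EMaQ describes the benefit of $N$. The fixed point $Q^N_\mu$ improves monotonically and approaches the best value available within the support of $\mu$. The cost of $N$ is described only informally. Ghasemipour et al. observe that large $N$ can hurt in practice, and interpret $N$ as a regularizer against sampling out-of-distribution actions from an imperfect model of $\mu$.

In this work we ask what $N$ costs even when $\mu$ is known exactly: **how many logged transitions does it take to learn $Q^N_\mu$?** The two ends of the interpolation differ sharply. At $N=1$ the problem is on-policy evaluation, where temporal-difference learning is stable (Tsitsiklis & Van Roy, 1997). Off-policy, a function class that contains the target is not enough for sample-efficient learning, even with good coverage (Foster et al., 2022; Jia et al., 2024).

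We determine the minimax error in between, with constants that do not depend on $N$, the discount, the sample size or the class size. Two findings stand out. First, realizability suffices for every finite $N$, from single transitions and without a coverage assumption. Second, the rate has a phase transition, and practical settings lie far on its slow side. At $\gamma=0.99$ and $N=5$, the worst-case error of the best possible learner decays roughly as $n^{-1/81}$, although no action outside the support of $\mu$ is ever considered.

## 2 Background

We consider an MDP with standard Borel state and action spaces and random rewards in $[0,1]$ with mean $r(x)$, where $x=(s,a)$. Throughout, $N\ge2$, $\gamma\in(1/2,1)$ and $H=1/(1-\gamma)$. The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants. All functions are measurable.

**Expected-Max Q-Learning.** For $a_1,\dots,a_N$ drawn independently from $\mu(\cdot|s)$, let
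$$Mf(s)=\mathbb E\max_{i\le N}f(s,a_i),\qquad Pv(x)=\mathbb E\big[v(s')\mathbf 1\{s'\text{ is not terminal}\}\mid x\big].$$
The EMaQ operator $Tf=r+\gamma PMf$ is monotone and is a $\gamma$-contraction in the supremum norm. Its fixed point $Q=Q^N_\mu$ takes values in $[0,H]$, and we put $V=MQ$.

Write $\pi_h$ for the policy that draws $N$ actions and keeps the one with the largest $h$. Then $V$ is the value of $\pi_Q$. By monotonicity, $V$ dominates the value of every other rule for selecting among the $N$ draws.

**Assumption 1 (logged data).** We observe $n$ independent transitions with $s\sim\nu$ and $a\sim\mu(\cdot|s)$. For every $v\ge0$, $\mathbb E_\nu Pv\le\mathbb E_\nu v$.

This says that non-terminal next states also occur in the log as current states. It holds if $\nu$ is stationary under $\mu$. It also holds if transitions are sampled from complete episodes of finite mean length, collected by any mixture of policies. In that case $\mu$ is the conditional law of the logged action. We also write $\nu$ for the law of $(s,a)$, and $\|\cdot\|_k$ for the $L^k(\nu)$ norm.

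**Assumption 2 (realizability).** A known class $\mathcal F$ of at most $2^m$ functions with values in $[0,H]$ contains $Q$. Here $m$ is an integer with $1\le m\le n$. We put $\delta=m/n$.

The minimax error is
$$\mathfrak R=\sup_{\mathcal S,\mathcal A,\mu,\mathcal F}\ \inf_{\widehat Q}\ \sup_{\text{MDP},\,\nu}\ \mathbb E\|\widehat Q-Q\|_1,$$
where the inner supremum is subject to both assumptions.

## 3 Learning the EMaQ Fixed Point

We first identify the exponent that governs the problem. We then state the minimax rate, give an algorithm that attains it, and turn to policies and to least squares. Proofs are in Appendix A.

### 3.1 The Critical Exponent

Let $U$ be uniform on $[0,1]$, and define
$$W=NU^{N-1},\qquad A=\gamma W.$$
The function $Nu^{N-1}$ is the density of the quantile of the selected action. The moment function $\mathbb EA^t=(\gamma N)^t/(1+t(N-1))$ is convex in $t$, equals $\gamma$ at $t=1$, and tends to infinity. Hence there is a unique $q>1$ with
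$$(\gamma N)^q=1+q(N-1).$$
Let $p=q/(q-1)$ and $\mathsf{KL}_N=\log N-1+1/N$.

**Theorem 3.1.** *Under Assumption 1, for every finite $k>p$ and all bounded $f,h$,*
$$\|Tf-Th\|_k\le\gamma^{1-p/k}\|f-h\|_k .$$
*Moreover,*
$$\frac{\mathsf{KL}_N}{\log(1/\gamma)}\le p\le\frac{\log N}{\log(1/\gamma)},$$
*and $(1-\gamma)p\to\mathsf{KL}_N$ as $\gamma\to1$ with $N$ fixed.*

### 3.2 The Minimax Rate

Put $\bar p=\max\{p,2\}$ and $\bar q=\min\{q,2\}$. With the convention $1/0=\infty$, define for $u\in(0,1]$
$$\ell(u)=1+\min\Big\{\log\frac1u,\ \frac1{|q-2|}\Big\},\qquad \varrho(u)=u^{1/\bar p}\sqrt{\ell(u)}.$$

**Theorem 3.2.** *For all $N\ge2$, $\gamma\in(1/2,1)$ and $1\le m\le n$,*
$$\mathfrak R\asymp H\varrho(\delta).$$
*The lower bound holds even if the dynamics are deterministic and known, and $\nu$ is known.*

For fixed $N$ and $\gamma$ there are three regimes.

| Regime | Minimax error |
|---|---|
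| $\gamma^2N^2<2N-1$ | $\sqrt{m/n}$ |
| $\gamma^2N^2=2N-1$ | $\sqrt{(m/n)\log(en/m)}$ |
| $\gamma^2N^2>2N-1$ | $(m/n)^{1/p}$ |

If $\gamma>\sqrt3/2\approx0.866$, every $N\ge2$ is in the last regime. At $\gamma=0.99$ and $N=2,5,100$, we have $p\approx20,81,360$. Using only the bound $\pi_h/\mu\le N$ would give the larger exponents $\log N/\log(1/\gamma)\approx69,160,458$. The exact rate thus depends on the whole distribution of the selected quantile.

### 3.3 An Optimal Algorithm

The algorithm treats $\mathcal F$ as a weighted ensemble. It takes a step size $\eta$, a behavior model $\hat\mu$, and an odd, continuous, nondecreasing function $\omega:[-H,H]\to[-1,1]$.

> **Algorithm 1: Balanced EMaQ.** Let $\rho_1$ be uniform on $\mathcal F$. For $t=1,\dots,n$:
>
> 1. **Ensemble.** Let $h_t(x)$ be the smallest $z\in[0,H]$ with $\sum_f\rho_t(f)\,\omega(f(x)-z)=0$.
> 2. **Target.** Draw $a'_1,\dots,a'_N\sim\hat\mu(\cdot|s'_t)$ and set $y_t=r_t+\gamma\max_ih_t(s'_t,a'_i)$. If $s_t'$ is terminal, set $y_t=r_t$.
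> 3. **Update.** Set $\rho_{t+1}(f)=\rho_t(f)\big[1+\eta\,\omega(f(x_t)-h_t(x_t))\,(y_t-h_t(x_t))\big]$.
>
> Return $\widehat Q=\frac1n\sum_th_t$.

The root in step 1 exists because the sum is continuous in $z$, nonnegative at $0$ and nonpositive at $H$.

The next theorem gives the upper bound of Theorem 3.2, and allows errors in both the class and the behavior model.

**Theorem 3.3.** *Suppose Assumption 1 holds, $|\mathcal F|\le2^m$, and some $f^*\in\mathcal F$ satisfies $\sup|f^*-Q|\le\zeta$. Let $\hat\mu$ be fixed independently of the transitions, with*
$$\mathbb E_{s\sim\nu}\int\Big(\sqrt{d\hat\mu(\cdot|s)}-\sqrt{d\mu(\cdot|s)}\Big)^2\le\chi,\qquad \delta+\chi\le1 .$$
*There is a choice of $\omega$ and $\eta$, depending only on $N,\gamma,\delta,\chi,\zeta$, for which*
$$\mathbb E\|\widehat Q-Q\|_1\le CH\big(\varrho(\delta+\chi)+\zeta\big).$$

The squared Hellinger error of the generative model therefore enters exactly as $m/n$ does.

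### 3.4 The Test-Time Policy

The same exponent governs the quality of the extracted policy.

**Theorem 3.4.** *Under Assumptions 1 and 2, run Algorithm 1 with $\hat\mu=\mu$ and $\omega(y)=\operatorname{sgn}(y)|y/H|^{k-1}$. For suitable $k>\bar p$ and $\eta$, the policy $\hat\pi=\pi_{\widehat Q}$ satisfies*
$$\mathbb E\|V-V^{\hat\pi}\|_k\le CH^2\,\delta^{1/\bar p}\log^2(e/\delta).$$
*Conversely, fix $N$ and $\gamma$ and let $\delta$ be small enough. Every learner that returns a policy $\hat\pi$ has $\mathbb E\|(V-V^{\hat\pi})_+\|_1\ge c(N,\gamma)\varrho(\delta)$ on some instance, where $c(N,\gamma)>0$.*

For episodes of mean length $L$, the initial distribution is at most $L\nu$. The loss from the initial distribution is then at most $L^{1/k}$ times the upper bound above.

### 3.5 When Least Squares Suffices

EMaQ is normally trained by squared-error regression. With unlimited data and exact minimization, this is the iteration $f\mapsto\Pi_{\mathcal F}Tf$, where $\Pi_{\mathcal F}$ is projection in $L^2(\nu)$.

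**Theorem 3.5.** *Suppose Assumption 1 holds, and $\mathcal F$ is a closed convex set of $[0,H]$-valued functions containing $Q$.*

*(a) If $\gamma^2N^2<2N-1$, the iteration converges geometrically to $Q$.*

*(b) If $\gamma^2N^2>2N-1$, there is such an instance in which $\mathcal F$ is a line segment with endpoint $Q$, and the iteration reaches the opposite endpoint from every start other than $Q$.*

### 3.6 Intuition

Let $A_1,A_2,\dots$ be independent copies of $A$, and put
$$R=1+A_1+A_1A_2+\cdots .$$
Then $\mathbb ER=H$, and $R$ has the same law as $1+AR$ when $A$ is independent of $R$. This variable accumulates the discounted likelihood ratios of best-of-$N$ selection along a logged trajectory. Each factor is bounded, but $R$ has a power tail of index $q$. A set of states that makes up a fraction $\delta$ of the log can therefore receive a fraction $\delta^{1/p}$ of the discounted visits of $\pi_Q$. The lower bound uses a system whose state is $R$ itself.

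For the upper bound, the learner knows neither $\pi_Q$ nor its occupancy ratio. Instead, each ensemble member bets on the temporal-difference error with stake $\omega(f-h_t)$. Step 1 balances the bets, so the total weight stays equal to one. We build $\omega$ from the law of $R$ so that the true $Q$ gains weight in expectation whenever $h_t$ is inaccurate. Its weight can grow by a factor of at most $2^m$, so $h_t$ cannot often be inaccurate.

## 4 Related Work

**Offline RL with function approximation.** Standard analyses combine bounded concentrability with Bellman completeness (Munos, 2007; Chen & Jiang, 2019). Xie and Jiang (2021) remove completeness under a stronger coverage condition. Van der Laan and Kallus (2025) remove it for policy evaluation by reweighting with an estimated, bounded occupancy ratio. Foster et al. (2022) and Jia et al. (2024) prove lower bounds under realizability, the latter exponential in the horizon even for trajectory data. The guarantees that need bounded coverage do not apply here. In our hard instance the occupancy ratio is unbounded, and past the threshold it has infinite variance.

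**Weak overlap.** The closest rates are those of Mehrabi and Wager (2024). They obtain three analogous regimes, and a minimax-optimal exponent over a class of mixing MDPs. They evaluate a given policy, and their estimator needs sufficiently accurate estimates of both its Q function and its occupancy ratio. Here the policy is unknown, no ratio is estimated, and the tail index is derived from the operator. With whole trajectories, truncated importance sampling already gives some polynomial rate for evaluating a fixed best-of-$N$ policy. Our contribution is the exact rate for the nonlinear fixed point, uniformly in all parameters and from single transitions.

**Best-of-$N$ and stability.** The quantity $\mathsf{KL}_N$ is the familiar bound on the divergence of a best-of-$N$ policy from its base (Beirami et al., 2024). Huang et al. (2025) study best-of-$N$ with an imperfect reward model in one-step problems. Theorem 3.5(a) adapts the projection argument of Tsitsiklis and Van Roy (1997). Melo et al. (2008) give a related sufficient condition for linear Q-learning.

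**Borrowed tools.** The recursion $R\mapsto1+AR$ is the follow-on trace of emphatic temporal-difference learning (Sutton et al., 2016). Its tail asymptotics are due to Kesten (1973) and Goldie (1991). We prove the uniform bounds that we need, using Goldie's comparison of $R$ with $AR$. Choosing a prediction that neutralizes a mixture of bets is the idea of defensive forecasting (Vovk et al., 2005; Chernov et al., 2010).

## 5 Conclusion

The worst-case statistical cost of EMaQ's sample count is determined by the root of $(\gamma N)^q=1+q(N-1)$. This number fixes the minimax rate, the exponent for policy learning, and the range in which least squares is guaranteed to converge.

Several limitations remain. Algorithm 1 maintains a weight for every function in $\mathcal F$, and its analysis assumes independent transitions. The bounds for policy learning match in the exponent, but not in logarithms or in $H$. Finally, the rates are worst-case, and particular environments may be much easier.

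## A Proofs

For a random variable, $\|\cdot\|_t$ denotes its usual $L^t$ norm. We write $k'=k/(k-1)$.

### A.1 Contraction (Theorem 3.1)

Let $v\ge0$ be bounded, and let $v_s^\uparrow$ be the quantile function of $v(s,a)$ under $\mu(\cdot|s)$. The maximum of $N$ uniform variables has density $Nu^{N-1}$, so
$$\gamma Mv(s)=\mathbb E\big[A\,v_s^\uparrow(U)\big].\tag{1}$$
Hölder's inequality gives $\|\gamma Mv\|_k\le\|A\|_{k'}\|v\|_k$. Jensen's inequality and Assumption 1 give $\|Pu\|_k\le\|u\|_k$. Since
$$|Tf-Th|\le\gamma PM|f-h|,\tag{2}$$
the operator $T$ is $\|A\|_{k'}$-Lipschitz in $L^k(\nu)$.

Interpolating between $\|A\|_1=\gamma$ and $\|A\|_q=1$ gives, for $1\le t\le q$,
$$\|A\|_t\le\gamma^\theta\le1-\theta/H,\qquad\text{where }\theta=1-p(1-1/t).\tag{3}$$
Taking $t=k'$ proves the contraction.

The equation for $q$ can be written as
$$p\log(1/\gamma)=\frac1{q-1}\log\mathbb EW^q .$$
The right side is at most $\log N$, because $W\le N$ and $\mathbb EW=1$. By Jensen's inequality under the density $W$, it is at least $\mathbb E[W\log W]=\mathsf{KL}_N$. As $\gamma\to1$, this lower bound forces $q\to1$, and the right side tends to $\mathsf{KL}_N$. ∎

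We record some consequences. We have $\mathsf{KL}_N\ge0.19$ and $\log(1/\gamma)\le1.39/H$, so $H\le8p$. Also $\log N\le\mathsf{KL}_N+1\le p\log2+1$. Therefore
$$H^{\bar q-1}\le16,\qquad H^{1/\bar p}\le4,\qquad N^{1/\bar p}\le4,\qquad\text{and}\quad H\le24\ \text{ if }q\ge3/2.\tag{4}$$

### A.2 The Tail of $R$

Define
$$G(\lambda)=\mathbb E[R\min\{\lambda R,1\}].$$
This function is continuous, concave and nondecreasing. It has $G(0)=0$, and $G(\lambda)=H$ for $\lambda\ge1$. It is strictly increasing on $[0,1]$, because $R$ takes values arbitrarily close to $1$ with positive probability.

**Lemma A.1.** *For $0<\lambda\le1$, $G(\lambda)\asymp H\lambda^{\bar q-1}\ell(\lambda)$.*

*Proof.* If $q>3$, then (3) gives $\|R\|_2\le1/(1-\|A\|_2)\le4H$. Hence $H\lambda\le G(\lambda)\le16H^2\lambda$. This suffices, since $H\le24$ and $\ell\le2$.

Assume now that $q\le3$. Let $\Lambda(z)=\mathbb E[R\,\mathbf 1\{R>z\}]$. We show that $\Lambda(z)\asymp Hz^{1-q}$ for $z\ge1$.

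*Upper bound.* Put $\phi(y)=\min\{y^q,y\}$. Using $\mathbb EA^q=1$ when $y\le1$, and $\mathbb EA=\gamma$ when $y>1$, we get
$$\phi(y)-\mathbb E\phi(Ay)\ge(y/H)\mathbf 1\{y>1\}.$$
Substitute $y=R/z$ and take expectations. Since $R$ has the law of $1+AR$ and $\phi'(y)\le qy^{q-1}$,
$$\frac{\Lambda(z)}{Hz}\le\mathbb E\Big[\phi\Big(\frac{1+AR}z\Big)-\phi\Big(\frac{AR}z\Big)\Big]\le qz^{-q}\,\mathbb ER^{q-1}.$$
If $q\le2$, then $\mathbb ER^{q-1}\le H^{q-1}\le16$. If $2\le q\le3$, then (3) with $t=q-1$ has $\theta=(q-1)^{-2}\ge1/4$, so $\|R\|_{q-1}\le4H\le96$. In both cases $\Lambda(z)\lesssim Hz^{1-q}$.

*Lower bound.* Let $Z_t=A_1\cdots A_t$ with $Z_0=1$, and let $\tau=\inf\{t:Z_t>z\}$. The martingale $Z_{t\wedge\tau}^q$ is bounded by $(\gamma Nz)^q$, and $Z_t\to0$ almost surely. Hence $\mathbb E[Z_\tau^q;\tau<\infty]=1$, which implies
$$\mathbb E[Z_\tau;\tau<\infty]\ge(\gamma Nz)^{1-q}.$$
On $\{\tau<\infty\}$ we have $R\ge Z_\tau R'>z$, where $R'$ is a copy of $R$ independent of the first $\tau$ factors. Thus $\Lambda(z)\ge H(\gamma Nz)^{1-q}$. Finally,
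$$(\gamma N)^{q-1}=\frac{1+q(N-1)}{\gamma N}\le2q\le6.$$

*Integration.* Since $\Lambda=H$ on $[0,1)$,
$$G(\lambda)=\lambda\int_0^{1/\lambda}\Lambda(z)\,dz\asymp H\lambda\Big(1+\lambda^{\bar q-2}\,\frac{1-\lambda^{|q-2|}}{|q-2|}\Big),$$
where the fraction means $\log(1/\lambda)$ at $q=2$. The fraction is comparable to $\min\{\log(1/\lambda),1/|q-2|\}$. The bracket is at least $\lambda^{\bar q-2}$, which is at least $1$. So the bracket is comparable to $\lambda^{\bar q-2}\ell(\lambda)$. ∎

**Lemma A.2.** *For $u\in(0,1]$, let $\lambda_u=\big(u/(H\ell(u))\big)^{1/\bar q}$. Then*
$$u/\lambda_u\asymp G(\lambda_u)\asymp G(4H^3\lambda_u)\asymp H\varrho(u).$$

*Proof.* We have $u/\lambda_u=H^{1-1/\bar p}u^{1/\bar p}\ell(u)^{1/\bar q}$. If $q<2$, then
$$1\le\ell^{1/\bar q-1/2}\le\Big(1+\frac1{2-q}\Big)^{2-q}\le2.$$
If $q\ge2$, this power equals $1$. Together with (4), this gives $u/\lambda_u\asymp H\varrho(u)$.

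By Lemma A.1, $G(\lambda_u)\asymp(u/\lambda_u)\,\ell(\lambda_u)/\ell(u)$. If $q\le3/2$, both values of $\ell$ lie in $[1,3]$. Otherwise $H\le24$, and
$$\tfrac12\log(1/u)\le\log(1/\lambda_u)\le2\log(1/u)+4.$$
In either case $\ell(\lambda_u)\asymp\ell(u)$.

Finally, $\ell$ is nonincreasing and $G$ is constant beyond $1$. So Lemma A.1 gives $G(c\lambda)\lesssim c^{\bar q-1}G(\lambda)$ for $c\ge1$. Take $c=4H^3$ and use (4). ∎

### A.3 Analysis of the Algorithm (Theorem 3.3)

Call $\Phi:[0,\infty)\to[0,\infty)$ a *potential* if it is convex and continuously differentiable, $\Phi(0)=0$, $\Phi'$ is strictly increasing on $[0,1]$, and $\Phi'(1)\ge H$.

For $y\in[0,H]$, let $\omega(y)=0$ if $y\le\Phi'(0)$. Otherwise let $\omega(y)\in[0,1]$ solve $\Phi'(\omega(y))=y$. Extend $\omega$ to an odd function. It is continuous and nondecreasing, and $|y|\le\Phi'(|\omega(y)|)$. Define
$$\Psi(y)=\max_{w\ge0}\{wy-\Phi(w)\}=\omega(y)y-\Phi(\omega(y))\ge0,\qquad D(w)=\Phi(w)-\mathbb E\Phi(Aw).$$

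**Lemma A.3.** *Let $f,h$ take values in $[0,H]$, and let $w=\omega(f-h)$. Under Assumption 1,*
$$\mathbb E_\nu\big[w\,\big((Th-h)-(Tf-f)\big)\big]\ge\mathbb E_\nu D(|w|).$$

*Proof.* Put $g=f-h$. By (2), the integrand is at least $wg-\gamma|w|\,PM|g|$. The first term equals $\Phi(|w|)+\Psi(|g|)$.

For the second term, use (1) and the inequality $cy\le\Phi(c)+\Psi(y)$, with $c=A|w(x)|$. For every $x$ and $s'$,
$$\gamma|w(x)|\,M|g|(s')\le\mathbb E\Phi(A|w(x)|)+\mathbb E_{a'\sim\mu(\cdot|s')}\Psi(|g(s',a')|).$$
Integrate over non-terminal $s'$, and then over $x\sim\nu$. By Assumption 1, the last term contributes at most $\mathbb E_\nu\Psi(|g|)$, which cancels the same quantity in the first term. ∎

**Lemma A.4.** *In the setting of Theorem 3.3, run Algorithm 1 with the function $\omega$ of a potential and with $\eta\le1/(2H)$. Let $\tau$ be uniform on $\{1,\dots,n\}$ and let $x\sim\nu$, independently of each other and of the run. Put $w=|\omega(f^*(x)-h_\tau(x))|$ and $\bar\delta=\delta+N\chi$. Then*
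$$\mathbb E\big[D(w)-2\zeta w-2\eta H^2w^2\big]\le\bar\delta/\eta .$$

*Proof.* Put $\xi_t=y_t-h_t(x_t)$ and $w_t=\omega(f^*(x_t)-h_t(x_t))$. Since $|\xi_t|\le H$, all weights stay positive. By step 1, they sum to one. Thus
$$\sum_t\log(1+\eta w_t\xi_t)=\log\frac{\rho_{n+1}(f^*)}{\rho_1(f^*)}\le m.$$
As $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\frac1n\sum_t\mathbb E\big[w_t\xi_t-\eta H^2w_t^2\big]\le\delta/\eta.\tag{5}$$

Given the past and $x_t$, the mean of $\xi_t$ is $(\widehat Th_t-h_t)(x_t)$, where $\widehat T$ is the operator for $\hat\mu$. Let $d(s)$ be the total variation distance between $\hat\mu(\cdot|s)^{\otimes N}$ and $\mu(\cdot|s)^{\otimes N}$. Total variation is at most Hellinger distance, and squared Hellinger distance is subadditive over products. So $\mathbb E_\nu d^2\le N\chi$. Moreover,
$$|w_t|\,|\widehat Th_t-Th_t|\le H|w_t|\,Pd\le\eta H^2w_t^2+\frac{P(d^2)}{4\eta},$$
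and $\mathbb E_\nu P(d^2)\le N\chi$ by Assumption 1.

We also have $|Tf^*-f^*|\le2\zeta$. Lemma A.3, applied conditionally on the past, now gives
$$\mathbb E[w_t\xi_t]\ge\mathbb E\big[D(|w_t|)-2\zeta|w_t|-\eta H^2w_t^2\big]-\frac{N\chi}{4\eta}.$$
Substitute this into (5). ∎

*Proof of Theorem 3.3.* If $\bar\delta>1$, then $\varrho(\delta+\chi)\ge N^{-1/\bar p}\ge1/4$, and the claim is trivial. Assume $\bar\delta\le1$.

Let $\psi(z)=\int_0^z\min\{y,1\}\,dy$, and set
$$\lambda=4H^3\lambda_{\bar\delta},\qquad\epsilon=2H\zeta+\bar\delta/\lambda_{\bar\delta},\qquad\Phi(w)=\mathbb E\psi(wR)+\epsilon w,\qquad\eta=\frac1{4H^2}.$$
Then $\Phi'=G+\epsilon$, so $\Phi$ is a potential. The function $\psi$ is convex and vanishes at zero, so it is superadditive. For $w\in[0,1]$,
$$D(w)=\mathbb E\big[\psi(w+wAR)-\psi(wAR)\big]+\frac{\epsilon w}H\ge\frac{w^2}2+\frac{\epsilon w}H.$$
Lemma A.4 becomes
$$\frac{\bar\delta}{H\lambda_{\bar\delta}}\,\mathbb Ew\le4H^2\bar\delta,$$
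that is, $\mathbb Ew\le\lambda$.

We have $|f^*(x)-h_\tau(x)|\le\Phi'(w)=\epsilon+G(w)$, and $G$ is concave and nondecreasing. By Jensen's inequality and Lemma A.2,
$$\mathbb E\|\widehat Q-Q\|_1\le\zeta+\epsilon+G(\lambda)\lesssim H\zeta+H\varrho(\bar\delta).$$
Since $\delta+\chi\le\bar\delta\le N(\delta+\chi)$, (4) gives $\varrho(\bar\delta)\le4\varrho(\delta+\chi)$. ∎

### A.4 Lower Bound (Theorem 3.2)

We use the following form of Assouad's lemma (see Tsybakov, 2009, Chapter 2). Let the data laws be indexed by $\sigma\in\{\pm1\}^m$, and suppose laws that differ in one coordinate are within total variation $\alpha$. Let the loss be $\frac1m\sum_jL_j(\cdot,\sigma_j)$, where $L_j\ge0$ and $L_j(\cdot,+1)+L_j(\cdot,-1)\ge\Delta$. Then every estimator has maximum risk at least $\Delta(1-\alpha)/2$.

**The instance.** States are pairs $(j,z)\in\{1,\dots,m\}\times[1,\infty)$. Actions are $u\in[0,1]$, and $\mu$ is uniform. The transition is
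$$(j,z)\longmapsto(j,\ 1+\gamma Nu^{N-1}z).$$
Under $\nu$, let $j$ be uniform and let $z$ be independently distributed as $R$. This law is stationary under $\mu$, so Assumption 1 holds.

By continuity, choose $\lambda\in(0,1]$ so that $b(z)=\min\{\lambda z,1\}$ satisfies $\mathbb Eb(R)^2=\delta$. In MDP $\sigma$, the reward at $(j,z)$ is Bernoulli with mean $\frac12+\frac14\sigma_jb(z)$. Let $\mathcal F$ consist of the $2^m$ resulting fixed points.

**Indistinguishability.** The KL divergence between Bernoulli laws with means $\frac12\pm\frac b4$ is at most their $\chi^2$ divergence, which is at most $\frac43b^2$. Datasets from neighboring MDPs therefore have KL divergence at most $\frac43\cdot\frac nm\cdot\delta=\frac43$. By Pinsker's inequality, we may take $\alpha=5/6$.

**Separation.** Let $v(z)$ be the discounted sum of $b$ under the policy that selects the largest of the $N$ actions. It is bounded and satisfies
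$$v(z)=b(z)+\mathbb E[A\,v(1+Az)].$$
Multiply by $z$ and integrate against the law of $R$. Since $1+AR$ has the law of $R$,
$$\mathbb E[Rv(R)]=G(\lambda)+\mathbb E[(R-1)v(R)].$$
Hence $\mathbb Ev(R)=G(\lambda)$.

On block $j$, write $V_\pm$ and $Q_\pm$ for the functions corresponding to $\sigma_j=\pm1$. They do not depend on the other signs. We have $V_+\ge H/2+v/4$ and $V_-\le H/2$. By stationarity, averaging over the block gives
$$\mathbb E[Q_+-Q_-]\ge\gamma G(\lambda)/4\ge G(\lambda)/8.$$
Take $L_j$ to be the $L^1$ error on block $j$. Assouad's lemma yields $\mathfrak R\ge G(\lambda)/96$.

**The size of $G(\lambda)$.** Since $b(z)^2\le\lambda z\,b(z)$, we have $\delta\le\lambda G(\lambda)$. If $\lambda\ge\lambda_\delta$, then $G(\lambda)\ge G(\lambda_\delta)$. Otherwise $G(\lambda)\ge\delta/\lambda_\delta$. In both cases Lemma A.2 gives $G(\lambda)\gtrsim H\varrho(\delta)$.

Theorem 3.3 with $\chi=\zeta=0$ supplies the matching upper bound. ∎

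### A.5 Policies (Theorem 3.4)

**Upper bound.** Let
$$\theta=\frac1{2+\log(1/\delta)},\qquad k=\frac{\bar p}{1-\theta},\qquad\beta=1-\|A\|_{k'}.$$
By (3), $\beta\ge\theta/H$.

The potential $\Phi(w)=Hw^{k'}/k'$ has the stated function $\omega$. Since $1<k'\le2$, it satisfies $D(w)\ge\frac{H\beta}2w^{k'}$. For $w=|\omega(g)|$ we have $w^2\le w^{k'}=|g/H|^k$. Lemma A.4 with $\eta=\beta/(8H)$ and $\chi=\zeta=0$ therefore gives
$$\mathbb E\|h_\tau-Q\|_k^k\le32H^k\delta/\beta^2 .$$
Use Jensen's inequality, (4), and the bound $\delta^{1/k}\le e\,\delta^{1/\bar p}$. This yields
$$\mathbb E\|\widehat Q-Q\|_k\lesssim H\delta^{1/\bar p}/\theta.\tag{6}$$

For any bounded $h$, let $E_hf(s)$ denote the mean of $f(s,\cdot)$ under $\pi_h$. Then $E_hf\le Mf$ and $E_hh=Mh$. The function $u=V-V^{\pi_h}\ge0$ satisfies
$$u=(MQ-Mh)+E_h(h-Q)+\gamma E_hPu\le2M|Q-h|+\gamma MPu .$$
By the norm bounds in A.1, $\|u\|_k\le4\|Q-h\|_k+(1-\beta)\|u\|_k$. Hence $\|u\|_k\le4\|Q-h\|_k/\beta$. Take $h=\widehat Q$ and apply (6).

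**Lower bound.** Use the instance of A.4. On each block, the two values of any fixed policy, for $\sigma_j=\pm1$, sum to $H$. The block average of $V_+$ is at least $H/2+G(\lambda)/4$. Comparison with the policy $\mu$ shows that the block average of $V_-$ is at least $H/2-H\,\mathbb Eb(R)/4$. So Assouad's lemma applies to the positive part of the regret, with
$$4\Delta=G(\lambda)-H\,\mathbb Eb(R)=\operatorname{Cov}(R,b(R)).$$

Fix $N$ and $\gamma$, and let $\delta\to0$. Then $\lambda\le\sqrt\delta\to0$.

- If $q\le2$, then $\mathbb Eb(R)\le\sqrt\delta=o(\varrho(\delta))$. So $\Delta\gtrsim H\varrho(\delta)$ for small $\delta$.
- If $q>2$, then $\mathbb ER^2<\infty$ by (3). Dominated convergence gives $4\Delta/\lambda\to\operatorname{Var}R>0$. Also $\lambda\ge\sqrt\delta/\|R\|_2$, and $\varrho(\delta)/\sqrt\delta$ is bounded.

In both cases $\Delta\ge c(N,\gamma)\varrho(\delta)$ for small $\delta$. ∎

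### A.6 Least Squares (Theorem 3.5)

Let $\kappa=\|W\|_2=N/\sqrt{2N-1}$.

**(a)** By A.1, $T$ is $\gamma\kappa$-Lipschitz in $L^2(\nu)$, and here $\gamma\kappa<1$. Projection onto $\mathcal F$ is nonexpansive and fixes $Q$. So $\Pi_{\mathcal F}T$ is a contraction with fixed point $Q$.

**(b)** Let actions be uniform on $[0,1]$, and let the state record the previous $L-1$ actions. Thus $x=(u_0,\dots,u_{L-1})$, where $u_0$ is the current action. The uniform law $\nu$ is stationary. All rewards are zero, so $Q=0$.

Define $e_0=1$ and, for $1\le j\le L$,
$$e_j=\prod_{i<j}Nu_i^{N-1},\qquad d_j=\kappa^{-j}(e_j-e_{j-1}),\qquad\phi=1+\sum_{j=1}^Ld_j .$$
The $e_j$ form a martingale in $j$. So the $d_j$ are orthogonal and have mean zero, and each has squared norm $c=1-\kappa^{-2}$.

The function $\phi$ is a nonnegative combination of the $e_j$. It is therefore bounded, nonnegative, and nondecreasing in the current action. Consequently
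$$T\phi(x)=\gamma\,\mathbb E\big[W\phi(U,u_0,\dots,u_{L-2})\big].$$
The expectation on the right is a linear map of $\phi$. It fixes $1$ and sends $e_j$ to $\kappa^2e_{j-1}$ for $j\ge1$. Hence it sends $d_1$ to the constant $\kappa c$, and $d_j$ to $\kappa d_{j-1}$ for $j\ge2$. It follows that
$$\frac{\langle\phi,T\phi\rangle}{\|\phi\|_2^2}=\gamma\,\frac{1+\kappa Lc}{1+Lc}\longrightarrow\gamma\kappa>1\qquad\text{as }L\to\infty.$$

Fix $L$ for which this ratio exceeds one, and take $\mathcal F=\{\vartheta\phi:0\le\vartheta\le H/\sup\phi\}$. Since $T(\vartheta\phi)=\vartheta T\phi$ for $\vartheta\ge0$, each iteration multiplies $\vartheta$ by the ratio until it reaches the upper endpoint. ∎
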